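\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newtheorem{rema}[theo]{Remark}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title{Note on NP-hardness of the Gromov-Wasserstein \\ distance near every instance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note shows that the hardness of the Gromov-Wasserstein distance is not confined to specially designed pairs of spaces. Fix any compact (more generally, proper) metric-measure space $\mathcal X$ with at least two points, such as a finite data set, a curve, a sphere or a Gaussian. Fix also any exponent $p\in[1,\infty)$ and any neighborhood, however small, of any second space. We prove that computing the distance from $\mathcal X$ to the finite spaces in that neighborhood is NP-hard, even up to an inverse polynomial error. For $p>1$, the hard inputs near a Euclidean space can be taken to be Euclidean point clouds. Hence, unless $\mathrm{P}=\mathrm{NP}$, the one-point space is the only tractable reference space, even locally.
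\end{abstract}

The Gromov-Wasserstein (GW) distance of M\'emoli \cite{Memoli} compares two metric-measure spaces through a coupling that distorts their distances as little as possible. It is used to average shapes \cite{Peyre}, to align single-cell data \cite{Demetci} and to classify time series \cite{KMD}. In many applications the inputs are far from arbitrary. One of the two spaces may be a fixed template, and the other may be known in advance to be close to a given model, often to the template itself.

Kravtsova \cite{Kravtsova} showed that the matrix of the GW quadratic program has a negative eigenvalue for \textit{every} pair of finite spaces with at least two points, and pointed out that a reduction proving NP-hardness was missing from the literature. Such reductions have since been found. Breitung, Gervens and P\"orzgen (Theorem 4 of \cite{BGP}) treat all exponents, using two graphs of the same order. Soh \cite{Soh} treats squared Euclidean distances by a reduction from \textit{Hamiltonian cycle}. In these results both spaces are designed by the reduction, and both grow with the instance. They leave open whether hardness is as universal as the non-convexity found in \cite{Kravtsova}. A single instance cannot be NP-hard, so we ask the question in the following form. \textit{Is there any reference space $\mathcal X$, other than a point, and any open set of spaces $\mathcal Y$, on which the GW distance from $\mathcal X$ can be computed in polynomial time?}

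There are reasons to hope for one. Explicit values are known between spheres \cite{Arya} and, for Gaussian plans, between Gaussians \cite{Delon}. Low-dimensional point clouds admit global solvers \cite{Ryner, Soubrier}. The related maximum distortion distance between graphs is hard on trees, but is computable in polynomial time once one of the graphs is a path (Theorems 1 and 2 of \cite{BGP}). We prove that the answer is nevertheless negative, unless $\mathrm{P}=\mathrm{NP}$.

Classifying a problem by a fixed target is customary in constraint satisfaction, where the models for our statement are the theorems of Hell and Ne\v{s}et\v{r}il \cite{HN} and of Thapper and \v{Z}ivn\'y \cite{TZ} on finite targets. Infinite targets are more delicate. Maximizing the total squared edge length of a graph drawn on a fixed sphere was proved hard only recently, by Kallaugher et al.\ \cite{KPTWY} for $S^2$ and by Piddock \cite{Piddock} in all dimensions. We borrow from Piddock the idea of shrinking the target with the help of a shared reference vertex. In our setting the target is arbitrary and possibly unbounded, and the marginal constraints must be met. Moreover, the reduction is only allowed a small perturbation of a prescribed input, whose optimal couplings are unknown and need not be unique.

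We proceed as follows. Definition \ref{def:GW} fixes the notation, and Example \ref{ex:two} treats the two-point space. Theorem \ref{thm:main} is the main result. Its proof rests on Lemmas \ref{lem:rules}--\ref{lem:gap}, which produce a hard graph problem, and on Lemmas \ref{lem:base}--\ref{lem:response}, which place this problem next to a given instance. Corollary \ref{cor:QAP} concerns samples and the Quadratic Assignment Problem. Remark \ref{rem:limits} and Example \ref{ex:more} discuss the scope of the theorem.

\begin{defi}[\textbf{GW distance, following \cite{Memoli, Arya}}]\label{def:GW}
Fix real numbers $p,q\in[1,\infty)$ and put $\ell(r,b):=|r^q-b^q|^p$ for $r,b\ge0$. A \textit{metric-measure space} $\mathcal X=(X,d,\mu)$ is a proper metric space (closed balls are compact) with a Borel probability measure of full support such that $\int d(x_0,x)^{pq}\,d\mu(x)<\infty$. Here $x_0\in X$ is a base point. For a second space $\mathcal Y=(Y,d_Y,\mu_Y)$, let
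\begin{equation}\label{eq:GW}
GW_p^p(\mathcal X,\mathcal Y):=\min_{\pi\in\mathcal C(\mu,\mu_Y)}\iint \ell\big(d(x,x'),d_Y(y,y')\big)\,d\pi(x,y)\,d\pi(x',y'),
\end{equation}
where $\mathcal C(\mu,\mu_Y)$ is the set of couplings, and let $GW_p$ be the $p$th root of this value.\footnote{We suppress $q$ and omit the customary factor $\frac12$. The distance in \cite{Memoli, Kravtsova} has $q=1$, while $p=q=2$ is the usual choice for point clouds.} A space is \textit{Euclidean} if it is isometric to a subset of some $\mathbb R^n$.
\end{defi}

\begin{rema}\label{rem:basic}
We will use three standard facts.
\begin{enumerate}
\item Formula (\ref{eq:GW}) makes sense when a finite space carries any symmetric non-negative matrix in place of a metric, and $GW_p$ still satisfies the triangle inequality \cite{Chowdhury}.
\item For finite $Y$, a coupling is a family $(\pi_y)_{y\in Y}$ of measures on $X$ with prescribed masses and sum $\mu$. The couplings form a weakly compact set. The objective is weakly continuous on it, since the moment condition makes the integrand uniformly integrable.
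\item For $b<b'$, the function $r\mapsto \ell(r,b)-\ell(r,b')$ is non-decreasing, by convexity of $|\cdot|^p$.
\end{enumerate}
\end{rema}

If $\mathcal X$ is a single point, there is only one coupling and nothing to optimize. The next example shows what happens with two points.

\begin{exam}[\textbf{The two-point space}]\label{ex:two}
Let $p=q=1$, and let $\Delta_2$ consist of two points of mass $\frac12$ at distance $1$. Given a graph with an even number $N$ of vertices and edge set $\mathcal E$, let $\mathcal Y$ be its vertex set with the uniform measure, distance $1$ between adjacent vertices, and distance $\frac12$ between other distinct vertices. A coupling is a vector $u\in[0,1]^N$ with $\sum u_j=N/2$, and $N^2$ times its objective equals
$$\binom N2-|\mathcal E|+2\sum_{\{j,l\}\in\mathcal E}\big(u_ju_l+(1-u_j)(1-u_l)\big)+2\sum_j u_j(1-u_j).$$
This is strictly concave along every direction $e_j-e_l$, so minimizers are integral. Hence $N^2\,GW_1(\Delta_2,\mathcal Y)=\binom N2+|\mathcal E|-2b$, where $b$ is the size of a \textit{maximum bisection}, which is NP-hard to compute.
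\end{exam}

This argument depends on knowing where the vertices go. In a general space, an optimal placement of a graph need not use just two locations: on a sphere with squared distances, a triangle prefers angles of $120^\circ$. The space $\mathcal Y$ above is also not close to any input of our choosing. The main result overcomes both difficulties.

\begin{theo}[\textbf{NP-hardness for every reference space, near every input}]\label{thm:main}
Fix $p,q\in[1,\infty)$, metric-measure spaces $\mathcal X$ and $\mathcal Y_0$ with $|X|\ge2$, and numbers $\varepsilon,c>0$. Consider the following problem: given an $N$-point metric space $\mathcal Y$ with rational distances and the uniform measure, such that $GW_p(\mathcal Y,\mathcal Y_0)<\varepsilon$, compute $GW_p^p(\mathcal X,\mathcal Y)$ up to an additive error $N^{-c}$.
\begin{itemize}
\item[(i)] This problem is NP-hard, even if the distances of $\mathcal Y$ are restricted to a suitable fixed finite set.
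\item[(ii)] If $p>1$ and $\mathcal Y_0$ is Euclidean, the problem is NP-hard for Euclidean $\mathcal Y$.
\end{itemize}
\end{theo}

The reduction is deterministic and makes two queries. It depends on the fixed data through finitely many rational constants, whose existence we prove without computing them. In particular, no computability assumption on $\mathcal X$ or $\mathcal Y_0$ is needed.

The plan is to replace $\mathcal Y_0$ by finitely many equilateral clusters and to write a graph of low density into one of them. The clusters alone determine the region $A\subseteq X$ to which this cluster is sent. To first order, the graph then contributes the value of its best placement in $A$. Different optimal couplings give different regions, so we begin by showing that the placement problem is hard for an arbitrary compact family of regions.

\begin{defi}[\textbf{Enforceable sets}]\label{def:enf}
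Let $C$ be a compact metric space, and let $k:C\times C\to[0,\infty)$ be continuous, symmetric and zero on the diagonal. Let $\Omega$ be a non-empty family of non-empty closed subsets of $C$. Assume that $\Omega$ is closed (hence compact) in the Hausdorff metric, and that
$$k_{\max}:=\max\{k(x,x'):x,x'\in A,\ A\in\Omega\}>0.$$
For an index set $I$, possibly infinite, consider the compact Hausdorff space
$$\Omega_I:=\{(A,x)\in\Omega\times C^I: x_i\in A\text{ for all }i\in I\}.$$
\begin{itemize}
\item A \textit{score} is a finite linear combination, with non-negative coefficients, of the functions $k(x_i,x_j)$, $i\ne j$.
\item A \textit{penalty} is a non-negative function on $\Omega_I$ of the form
$$\phi(A,x)=b-\max_{y\in A^J}F(x,y),$$
where $b\in\mathbb R$, the set $J$ is finite, and $F$ is a score.
\item A closed set $R\subseteq\Omega_I$ is \textit{enforceable} if for every open $U\supseteq R$ and every $\eta>0$ there is a penalty with $\phi\le\eta$ on $R$ and $\phi\ge1$ outside $U$.
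\end{itemize}
\end{defi}

Sums and positive multiples of penalties are penalties, and $\Omega_I$ itself is enforceable. The following rules are topological versions of the usual gadget constructions for valued constraints (cf.\ \cite{TZ}).

\begin{lemm}[\textbf{Operations on enforceable sets}]\label{lem:rules}
Enforceability is preserved by (a) taking the preimage under a coordinate projection, (b) arbitrary intersections, (c) projecting away finitely many coordinates, and (d) passing from a non-empty set $R$ to the set of maximizers of a score on $R$.
\end{lemm}

\begin{proof}
Let $U$ be an open neighborhood of the new set, and let $\eta>0$.

(a) If $\mathrm{pr}$ is the projection, the complement of the compact set $\mathrm{pr}(U^c)$ is an open neighborhood of $R$. Compose a penalty for this neighborhood with $\mathrm{pr}$.

(b) Each point of $U^c$ has a closed neighborhood that misses one of the sets being intersected. Finitely many such neighborhoods $K_1,\dots,K_n$ cover $U^c$. For each $j$, take a penalty that is at least $1$ on $K_j$ and at most $\eta/n$ on the corresponding set, and add them.

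(c) Take a penalty for $\mathrm{pr}^{-1}(U)$ and minimize it over the deleted coordinates. The result is again a penalty.

(d) Let $F$ be the score. By compactness of $R\setminus U$, for large $\lambda$ the continuous function $\psi:=\lambda(\max_RF-F)+\eta/2$ exceeds $1$ on $R\setminus U$. It is positive on $R$, so
$$V:=\{\psi>0\}\cap\big(U\cup\{\psi>1\}\big)$$
is an open neighborhood of $R$. Put $M:=1+\max|\psi|$, and take a penalty $\phi$ that is at most $\eta/(2M)$ on $R$ and at least $1$ outside $V$. Then $\psi+M\phi$ is positive on $V$, at least $1$ on $V\setminus U$ and outside $V$, and at most $\eta$ at the maximizers. It is the required penalty.
\end{proof}

A \textit{state} is an ordered pair $s=(u,v)\in C^2$, and its \textit{reversal} is $\bar s:=(v,u)$. We will encode a bit by the choice between a state and its reversal.

\begin{lemm}[\textbf{A not-all-equal constraint is enforceable}]\label{lem:nae}
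There are an index set $P$ and an enforceable set $T$ of tuples $(A,z,s_1,\dots,s_4)$, with $z\in A^P$ and $s_i\in A^2$, such that
\begin{enumerate}
\item no element of $T$ has $s_1=s_2=s_3=s_4$;
\item for some $A^*$, $z^*$ and $s^*\neq\bar s^*$, the set $T$ contains $(A^*,z^*,s_1,\dots,s_4)$ for every non-constant choice of $s_1,\dots,s_4\in\{s^*,\bar s^*\}$.
\end{enumerate}
\end{lemm}

\begin{proof}
For states $s=(u,v)$ and $t=(u',v')$, put
$$D(s,t):=\frac{k(u,u')+k(v,v')}{2k_{\max}}.$$
Then $D$ is symmetric, $D(s,s)=0$, and $D(s,t)\le1$ for $s,t\in A^2$ with $A\in\Omega$.

A \textit{stage} is a non-empty enforceable set $R$ of triples $(A,z,s)$ that is invariant under $s\mapsto\bar s$ and on which $D(s,\bar s)=1$. Here $s$ is a state, and $z$ is a family of further coordinates, called parameters. By Lemma \ref{lem:rules}(d), the maximizers of $k(u,v)$ form a stage $R_0$ without parameters. For any stage $R$, the set
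$$R^{(n)}:=\{(A,z,s_1,\dots,s_n):(A,z,s_i)\in R\text{ for all }i\}$$
is non-empty, and it is enforceable by Lemma \ref{lem:rules}(a,b). Call $R$ \textit{final} if the following two inequalities hold on $R^{(2)}$ and $R^{(4)}$, respectively:\footnote{The second has the form of the Clauser-Horne-Shimony-Holt inequality \cite{CHSH}.}
\begin{align}
F_1(r,s)&:=D(r,s)+D(r,\bar s)\le1,\label{eq:B1}\\
F_2(r,s,t,t')&:=D(r,t)+D(s,t)+D(r,t')+D(\bar s,t')\le3.\label{eq:B2}
\end{align}

\textit{Step 1: a stage that is not final can be refined.} If (\ref{eq:B1}) fails, let $R'$ be the set of maximizers of $F_1$ on $R^{(2)}$. It is invariant under $s\mapsto\bar s$. It has no element with $r=s$, because $F_1(s,s)=1$.

If (\ref{eq:B1}) holds and (\ref{eq:B2}) fails, take the maximizers of $F_2$ on $R^{(4)}$, and obtain $R'$ by projecting away $t$ and $t'$. This set is invariant under $s\mapsto\bar s$, since $F_2(r,\bar s,t',t)=F_2(r,s,t,t')$. Again it has no element with $r=s$, because
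$$F_2(s,s,t,t')=2D(s,t)+F_1(t',s)\le3.$$

In both cases $R'$ is a stage with parameters $(z,r)$. By compactness there is $\delta>0$ such that, in the product metric of $C^2$,
\begin{equation}\label{eq:refine}
(A,z,r,s)\in R'\ \Longrightarrow\ (A,z,r)\in R,\quad (A,z,s)\in R,\quad \mathrm{dist}(r,s)\ge\delta .
\end{equation}

\textit{Step 2: a final stage exists.} Suppose not, and let $\omega_1$ be the first uncountable ordinal. We define stages $R_\alpha$ for $\alpha\le\omega_1$, with parameters $r_{<\alpha}=(r_\beta)_{\beta<\alpha}$, such that
\begin{equation}\label{eq:nested}
(A,r_{<\alpha},s)\in R_\alpha\ \Longrightarrow\ (A,r_{<\beta},s)\in R_\beta\text{ for all }\beta<\alpha.
\end{equation}
Let $R_{\alpha+1}:=R_\alpha'$, and let $\delta_\alpha$ be the constant in (\ref{eq:refine}). For a limit ordinal $\alpha$, define $R_\alpha$ by the right-hand side of (\ref{eq:nested}). This is the intersection of a decreasing family of non-empty compact enforceable sets, each invariant under $s\mapsto\bar s$, so it is a stage.

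Take an element $(A,r_{<\omega_1},s)$ of $R_{\omega_1}$, and let $\beta<\alpha<\omega_1$. By (\ref{eq:nested}) and (\ref{eq:refine}), we have $(A,r_{<\alpha},r_\alpha)\in R_\alpha$. Hence $(A,r_{<\beta},r_\beta,r_\alpha)\in R_{\beta+1}$, and so $\mathrm{dist}(r_\beta,r_\alpha)\ge\delta_\beta$. Since there are uncountably many $\beta$, for some integer $n$ infinitely many of them satisfy $\delta_\beta\ge1/n$. The corresponding states form an infinite $1/n$-separated subset of the compact space $C^2$, a contradiction.

\textit{Step 3: the constraint.} Let $R$ be final. Setting $t'=s$ in (\ref{eq:B2}) gives
$$\Pi(r,s,t):=D(r,s)+D(s,t)+D(r,t)\le2\quad\text{on }R^{(3)}.$$
Therefore the score $F_3:=\Pi(s_1,s_2,t)+\Pi(s_3,s_4,\bar t\,)$ is at most $4$ on $R^{(5)}$. Fix $(A^*,z^*,s^*)\in R$. Every non-constant triple from $\{s^*,\bar s^*\}$ has $\Pi=2$. For a non-constant quadruple from $\{s^*,\bar s^*\}$ we can make both triples in $F_3$ non-constant: take $t=s_3$ if $s_3=s_4$, and $t=\bar s_1$ otherwise. Thus the maximum of $F_3$ is $4$, and all these quadruples attain it. On the other hand, if all $s_i$ equal $s$, then $F_3=2F_1(s,t)\le2$. We obtain $T$ from the maximizers of $F_3$ on $R^{(5)}$ by projecting away $t$.
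\end{proof}

Our source of hardness is the following fact on hypergraph coloring. It follows from the main theorem of Guruswami and Lee \cite{GL} with $Q=k=2$, applied to a largest color class; see also the earlier work \cite{GHS}. Edges may have multiplicities.
\begin{quote}
(H) \textit{For every integer $K\ge2$ there is $\gamma>0$ such that it is NP-hard to distinguish $4$-uniform hypergraphs that have a $2$-coloring with no monochromatic edge from those in which every $K$-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.}
\end{quote}
By a \textit{weighted graph} we mean a symmetric matrix $w$ of non-negative integers, written in unary, with zero diagonal and no zero row. We put
$$w_i:=\sum_jw_{ij},\qquad m:=\sum_iw_i,\qquad F_w(x):=\frac1m\sum_{i,j}w_{ij}\,k(x_i,x_j).$$

\begin{lemm}[\textbf{Hardness of placing a graph}]\label{lem:gap}
In the setting of Definition \ref{def:enf}, there are rationals $\theta,\sigma>0$ and a finite subset $A_0$ of a member of $\Omega$ such that it is NP-hard to distinguish the following two cases for a weighted graph $w$.
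\begin{itemize}
\item[] \textsc{Yes}: $F_w(x)\ge\theta+3\sigma$ for some $x$ with all entries in $A_0$.
\item[] \textsc{No}: $F_w(x)\le\theta-3\sigma$ whenever all entries of $x$ lie in one member of $\Omega$.
\end{itemize}
\end{lemm}

\begin{proof}
The set $T$ of Lemma \ref{lem:nae} is compact, so it lies in the open set $U:=\{\diam\{s_1,\dots,s_4\}>\delta\}$ for some $\delta>0$. Partition $C^2$ into $K$ sets of diameter at most $\delta$, and take $\gamma$ from (H). Choose a penalty
$$b-\max_yF(z,s_1,\dots,s_4,y)$$
that is at most $\gamma/2$ on $T$ and at least $1$ outside $U$. The score $F$ involves only finitely many parameters, and we discard the others.

Given a hypergraph, introduce one common copy of $z$, a state for each vertex, and a copy of $y$ for each edge. Order the vertices of each edge arbitrarily, and consider the average of $F$ over the edges.

If the hypergraph is $2$-colorable, take $z=z^*$ and encode the colors by $s^*$ and $\bar s^*$. For each of the $14$ non-constant patterns use one fixed maximizer $y$. The average is then at least $b-\gamma/2$, and all points used lie in a fixed finite set $A_0\subseteq A^*$.

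In the other case of (H), let all variables take values in some $A\in\Omega$. Color each vertex by the part of $C^2$ that contains its state. We have $F\le b$ on every edge and $F\le b-1$ on every monochromatic edge, so the average is at most $b-\gamma$.

A gap remains if we make the coefficients of $F$ rational, changing $F$ by less than $\gamma/8$ everywhere. After clearing denominators and deleting unused variables, the average is a fixed positive multiple of $F_w$, for a weighted graph $w$ computable in polynomial time.
\end{proof}

We now return to the spaces $\mathcal X$ and $\mathcal Y_0$ of Theorem \ref{thm:main}. In the next lemma, each $a\in Z$ stands for a large cluster of points at mutual distance $h(a,a)$, which is why $h$ has a positive diagonal.

\begin{lemm}[\textbf{A system of clusters near $\mathcal Y_0$}]\label{lem:base}
There are a finite set $Z$, a symmetric rational matrix $h$ on $Z$, a positive rational probability vector $\nu$, and an element $o\in Z$ with the following properties. Write $\mathcal Z:=(Z,h,\nu)$ and $L:=h(o,o)$.
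\begin{itemize}
\item[(a)] We have $h\ge L>0$, the matrix $h$ satisfies the triangle inequality, and $GW_p(\mathcal Z,\mathcal Y_0)<\varepsilon$.
\item[(b)] If $\mathcal Y_0$ is Euclidean, there are vectors $\xi_a$ such that, for all $a,b\in Z$,
$$h(a,b)^2=|\xi_a-\xi_b|^2+\tfrac12h(a,a)^2+\tfrac12h(b,b)^2.$$
\item[(c)] Some optimal coupling $\pi$ of $\mathcal X$ and $\mathcal Z$ has $\diam\supp\pi_o>L$.
\item[(d)] There is a compact set $C\subseteq X$ that contains $\supp\pi_o$ for every optimal coupling $\pi$.
\end{itemize}
\end{lemm}

\begin{proof}
Send each point of $Y_0$ to the nearest of the first $n$ terms of a dense sequence. By dominated convergence, for large $n$ this gives a finite space $(Z_0,d_0,\nu^0)$ at distance less than $\varepsilon/2$ from $\mathcal Y_0$. Add a small constant to its non-zero squared distances. This makes the triangle inequalities between distinct points strict, and in the Euclidean case it makes $Z_0$ a non-degenerate simplex. Both conditions are open, so we may take $d_0$ rational. We may also take $\nu^0$ positive and rational. If $X$ is finite, then $0<\mu(\{x_0\})<1$, and we choose $\nu^0$ so that no subset of $Z_0$ has mass $\mu(\{x_0\})$.

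Consider the weakly continuous function
$$\Theta(\pi):=\sum_{a\in Z_0}\iint\min(d,1)\,d\pi_a\,d\pi_a.$$
It vanishes at $\pi\in\mathcal C(\mu,\nu^0)$ only if each $\pi_a$ is concentrated at one point. This is impossible if $X$ is infinite, and is excluded by the choice of $\nu^0$ if $X$ is finite. So $\Theta\ge3\kappa$ on $\mathcal C(\mu,\nu^0)$ for some $\kappa>0$.

Take a large rational $H\ge2\diam Z_0$, and let $B$ be the closed ball of radius $H/4$ about $x_0$. The moment condition gives $H^{pq}\mu(X\setminus B)\to0$ as $H\to\infty$. We can therefore choose $H$ and a rational $\beta$ such that
$$\mu(X\setminus B)<\beta\le\min(\kappa,\tfrac14)$$
and $\beta H^{pq}$ is as small as we wish. Then take a small rational $L>0$, less than $\kappa$, $H/2$ and all non-zero distances in $Z_0$. Let $Z:=Z_0\cup\{\infty\}$, with $\nu_\infty:=\beta$ and $\nu:=(1-\beta)\nu^0$ on $Z_0$. For distinct $a,b\in Z_0$, put
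$$h(a,b):=d_0(a,b),\qquad h(a,a):=L,\qquad h(a,\infty)=h(\infty,\infty):=H.$$
The element $o$ will be chosen in $Z_0$.

(a) The triangle inequality is immediate. A coupling that keeps the mass of $Z_0$ in place shows that $GW_p^p$ between $\mathcal Z$ and $(Z_0,d_0,\nu^0)$ is at most $L^{pq}+2\beta H^{pq}$. We make this less than $(\varepsilon/2)^p$.

(b) Take $H$ larger than twice the circumradius of $Z_0$. For small $L$, the numbers $d_0(a,b)^2-L^2$ are the squared edge lengths of a non-degenerate simplex $(\xi_a)_{a\in Z_0}$ whose squared circumradius is less than $(H^2-L^2)/2$. Using one more dimension, place $\xi_\infty$ at squared distance $(H^2-L^2)/2$ from all its vertices.

(c) Let $\pi\in\mathcal C(\mu,\nu)$ be optimal. The measures $\pi'_a:=\pi_a+\nu^0_a\pi_\infty$, $a\in Z_0$, form a coupling in $\mathcal C(\mu,\nu^0)$, and $\Theta(\pi')\le\Theta(\pi)+2\beta$. Hence $\Theta(\pi)\ge\kappa$, and some $o\in Z_0$ has $\diam\supp\pi_o\ge\kappa>L$. We fix this $o$.

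(d) Let $\pi$ be any optimal coupling. For $a\in Z_0$, the function $\psi_a(r):=\ell(r,h(o,a))-\ell(r,H)$ is non-decreasing. Define the continuous function
$$g(x):=\sum_{a\in Z_0}\int\psi_a(d(x,x'))\,d\pi_a(x').$$
Since $\beta>\mu(X\setminus B)$, there is a point $x_1\in B\cap\supp\pi_\infty$. We claim that
\begin{equation}\label{eq:exchange}
g(x)\le g(x_1)\quad\text{for all }x\in\supp\pi_o.
\end{equation}
Let $\rho$ and $\rho_1$ be the normalized restrictions of $\pi_o$ and $\pi_\infty$ to small balls about $x$ and $x_1$. For small $t>0$, adding $t(\rho_1-\rho)$ to $\pi_o$ and subtracting it from $\pi_\infty$ gives a coupling. Since $h(o,\infty)=h(\infty,\infty)$, the derivative of the objective at $t=0$ is $2\int g\,d(\rho_1-\rho)$. It is non-negative by optimality, and shrinking the balls gives (\ref{eq:exchange}).

Note that $\sum_{a\in Z_0}\pi_a(B)\ge1-2\beta\ge\frac12$. If $p>1$, each $\psi_a$ is bounded below and tends to infinity. So $g(x)\to\infty$ as $d(x_0,x)\to\infty$, uniformly in $\pi$, while $g(x_1)$ is bounded independently of $\pi$ by the moment condition.

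If $p=1$, then $\psi_a$ attains its maximum $H^q-h(o,a)^q$ on all of $[H,\infty)$. So, as $d(x_0,x)\to\infty$, the value $g(x)$ tends to $g_\infty:=\sum_{a\in Z_0}\nu_a(H^q-h(o,a)^q)$, uniformly in $\pi$. On $[0,H/2]$ we have $\psi_a\le\psi_a(H/2)\le-h(o,a)^q$. Since $\diam B\le H/2$, this gives $g(x_1)\le g_\infty-H^q/2$.

In both cases (\ref{eq:exchange}) confines $\supp\pi_o$ to a closed ball that does not depend on $\pi$.
\end{proof}

Write $E(\pi)$ for the objective (\ref{eq:GW}) between $\mathcal X$ and $\mathcal Z$, and $E^*$ for its minimum. Let $\Omega$ be the closure, in the Hausdorff metric, of $\{\supp\pi_o:\pi\text{ optimal}\}$. Call $f:[0,\infty)\to[0,\infty)$ \textit{admissible} if it is continuous, $f(0)=0$, $f>0$ on $(L,\infty)$, and $f(r)=O(1+r^{pq})$. For such an $f$, put $k(x,x'):=f(d(x,x'))$ on $X\times X$. By Lemma \ref{lem:base}(c,d), the restriction of $k$ to $C$ and the family $\Omega$ satisfy Definition \ref{def:enf}. Lemma \ref{lem:gap} therefore provides $\theta$, $\sigma$ and $A_0$.

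Given $\alpha>0$ and a weighted graph $w$, an \textit{arrangement} consists of a coupling $\pi\in\mathcal C(\mu,\nu)$ and a probability measure $\rho_i$ on $X$ for each vertex $i$, such that
$$\alpha\sum_i\frac{w_i}m\,\rho_i\le\pi_o.$$
Thus the graph occupies mass $\alpha$ inside the cluster $o$, and the vertices share this mass in proportion to their degrees. In particular, for every Borel function $e\ge0$,
\begin{equation}\label{eq:dom}
\frac1m\sum_{i,j}w_{ij}\iint\big(e(x)+e(x')\big)\,d\rho_i(x)\,d\rho_j(x')\le\frac2\alpha\int e\,d\pi_o\le\frac2\alpha\int e\,d\mu .
\end{equation}
We define
$$F_w(\rho):=\frac1m\sum_{i,j}w_{ij}\iint k\,d\rho_i\,d\rho_j,\qquad
\Psi_w(\tau):=\inf_{(\pi,\rho)}\big(E(\pi)-\tau F_w(\rho)\big),$$
where the infimum is over all arrangements.

\begin{lemm}[\textbf{The gap survives the marginal constraints}]\label{lem:response}
For every admissible $f$ there are $\tau_0>0$ and $\alpha\in(0,\nu_o)$, with all $\nu_a/\alpha$ integers, such that for every $w$ and every $\tau\in(0,\tau_0]$,
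$$\frac{E^*-\Psi_w(\tau)}{\tau}\quad\begin{cases}\ \ge\theta+\sigma&\text{in the \textsc{Yes} case,}\\ \ \le\theta-\sigma&\text{in the \textsc{No} case.}\end{cases}$$
\end{lemm}

\begin{proof}
Choose $\delta\in(0,1)$ so that moving each of two points of $C$ by less than $\delta$ within $X$ changes $k$ by at most $\sigma$.

The set $A_0$ lies in a Hausdorff limit of optimal supports. Hence there is an optimal $\pi^*$ such that $\pi^*_o$ gives positive mass to every open ball $B(x,\delta)$ with $x\in A_0$. Choose $\alpha>0$ smaller than all these masses, with all $\nu_a/\alpha$ integers. In the \textsc{Yes} case, take the placement $(x_i)$ of Lemma \ref{lem:gap}, and let $\rho_i$ be the normalized restriction of $\pi^*_o$ to $B(x_i,\delta)$. Each $\alpha\rho_i$ is at most $\pi^*_o$, so $(\pi^*,\rho)$ is an arrangement. It has $F_w(\rho)\ge\theta+2\sigma$, which proves the first bound.

For the second bound, let $\Lambda(x)$ be a constant multiple of $1+d(x_0,x)^{pq}$, large enough that
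$$k(x,x')\le\max(\Lambda(x),\Lambda(x'))\ \text{ always},\qquad k(x,x')\le\Lambda(x)\ \text{ if }d(x',C)\le1.$$
For $A\in\Omega$, let $e_A$ equal $\Lambda$ on $\{d(\cdot,A)\ge\delta\}$ and zero elsewhere. We claim that there is $\zeta>0$ such that
\begin{equation}\label{eq:near}
E(\pi)\le E^*+\zeta\ \Longrightarrow\ \int e_A\,d\pi_o\le\frac{\alpha\sigma}2\ \text{ for some }A\in\Omega.
\end{equation}
Otherwise there are counterexamples $\pi^n$ with $E(\pi^n)\to E^*$, and we may assume that they converge weakly to an optimal $\pi$. Put $A:=\supp\pi_o$. The closed set $\{d(\cdot,A)\ge\delta\}$ is null for $\pi_o$, so its $\pi^n_o$-measure tends to zero. Since $\pi^n_o\le\mu$ and $\Lambda$ is $\mu$-integrable, we get $\int e_A\,d\pi^n_o\to0$, a contradiction.

Now consider an arrangement in the \textsc{No} case. Suppose first that $E(\pi)\le E^*+\zeta$, and take $A$ from (\ref{eq:near}). Let $x\mapsto\hat x$ be a Borel map from $X$ to $A$ with $d(x,\hat x)<\delta$ whenever $d(x,A)<\delta$. Then
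$$k(x,x')\le k(\hat x,\hat x')+\sigma+e_A(x)+e_A(x').$$
Draw the points $x_i\sim\rho_i$ independently. We always have $F_w((\hat x_i)_i)\le\theta-3\sigma$, and $w$ has zero diagonal. Taking expectations and using (\ref{eq:dom}) gives $F_w(\rho)\le\theta-\sigma$. Hence $E(\pi)-\tau F_w(\rho)\ge E^*-\tau(\theta-\sigma)$.

Suppose next that $E(\pi)>E^*+\zeta$. By (\ref{eq:dom}), $F_w(\rho)\le M:=\frac2\alpha\int\Lambda\,d\mu$. For $\tau\le\tau_0:=\zeta/M$ we get $E(\pi)-\tau F_w(\rho)\ge E^*$. This suffices, because $k\ge0$ forces $\theta\ge3\sigma$ in the \textsc{No} case.
\end{proof}

It remains to realize $\Psi_w(\tau)$ as a GW distance to an actual metric space.

\begin{proof}[Proof of Theorem \ref{thm:main}]
In each part we specify an admissible $f$ and a constant $c_0$, and we reduce from the corresponding problem of Lemma \ref{lem:gap}. Let $\alpha$ be given by Lemma \ref{lem:response}. Multiplying $w$ by an integer does not change $F_w$, so we may assume that $m$ exceeds any given constant. All asymptotic notation refers to $m\to\infty$ and is uniform in $w$ and in the coupling.

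\medskip
\textit{The first query.} Choose a prime $Q$ between $m^{n}$ and $2m^{n}$, where $n:=\lceil3+1/c\rceil$. Put $N:=mQ^2/\alpha$, an integer of size polynomial in $m$. Split a set $Y$ of $N$ points into clusters $Y_a$ of sizes $\nu_aN$, $a\in Z$. Give distinct points $y\in Y_a$ and $y'\in Y_b$ the distance $h(a,b)$. With the uniform measure, this defines a metric-measure space $\mathcal Y^\circ$.

Inside $Y_o$ choose disjoint sets $V_i$ of sizes $w_iQ^2$. Their total size is $\alpha N$. The numbers $t_{ij}:=w_{ij}/(w_iw_j)$ lie in $\{0\}\cup[m^{-2},1]$ and satisfy
\begin{equation}\label{eq:density}
\frac{|V_i|\,|V_j|}{N^2}\,t_{ij}=\frac{\alpha^2}m\cdot\frac{w_{ij}}m .
\end{equation}

A coupling of $\mu$ with the uniform measure on $Y$ is described by a family $\chi=(\chi_y)_{y\in Y}$ of probability measures on $X$ with average $\mu$. It induces the arrangement
$$\pi_a:=\frac1N\sum_{y\in Y_a}\chi_y,\qquad\rho_i:=\frac1{|V_i|}\sum_{y\in V_i}\chi_y.$$
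Conversely, an arrangement prescribes the total measure of each \textit{group}, where the groups are the sets $V_i$, the rest of $Y_o$, and the other clusters. Sharing this measure within each group shows that every arrangement is induced by some $\chi$. The objective of $\chi$ for the space $\mathcal Y^\circ$ is $E(\pi)+S(\chi)$, where the pairs $y=y'$ give the correction
$$S(\chi):=\frac1{N^2}\sum_{a\in Z}\sum_{y\in Y_a}\iint\big(\ell(d,0)-\ell(d,h(a,a))\big)\,d\chi_y\,d\chi_y .$$
The integrand is $O(\Lambda(x)+\Lambda(x'))$, so $S(\chi)=O(1/N)$.

\medskip
\textit{The second query.} We will obtain $\mathcal Y^w$ from $\mathcal Y^\circ$ by raising some distances between the sets $V_i$ from $L$ to at most $2L$. The result is a metric, because all non-zero distances are at least $L$. In both parts we will show, for a rational $\tau\to0$, that
\begin{equation}\label{eq:goal}
\frac{GW_p^p(\mathcal X,\mathcal Y^w)-GW_p^p(\mathcal X,\mathcal Y^\circ)}\tau=c_0-\frac{E^*-\Psi_w(\tau)}\tau+o(1).
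\end{equation}
By Lemma \ref{lem:response}, it is then enough to know the two distances up to an error $o(\tau)$. Comparing the left-hand side with a fixed rational within $\sigma/2$ of $c_0-\theta$ decides between \textsc{Yes} and \textsc{No}. In both parts the average increase of the distances is $O(\tau)$. Sending $Y_a$ to $a$ therefore shows that $\mathcal Y^\circ$ and $\mathcal Y^w$ tend to $\mathcal Z$ in $GW_p$. So for large $m$ both are at distance less than $\varepsilon$ from $\mathcal Y_0$.

\medskip
\textit{Part (i).} Put $\tau:=\alpha^2/m$, and define $c_0$ and $f$ by
$$\ell(r,2L)-\ell(r,L)=c_0-f(r),\qquad f(0)=0.$$
The function $f$ is non-decreasing by Remark \ref{rem:basic} and strictly increasing on $[L,2L]$, so it is admissible.

We realize the weights by the standard point-line incidence graphs. Label the points of $V_i$ by elements of $\mathbb F_Q^2$, using each label $w_i$ times. Join $y\in V_i$ and $y'\in V_j$, with labels $(u,v)$ and $(u',v')$, if $v+v'-uu'$ is one of the first $\lfloor t_{ij}Q\rfloor$ residues modulo $Q$. For $w_{ij}>0$ this gives a biregular graph between $V_i$ and $V_j$ of density $t_{ij}(1+O(1/m))$. In $\mathcal Y^w$, joined points are at distance $2L$. All non-zero distances are thus entries of $h$ or equal to $2L$. By (\ref{eq:density}), the objective of $\chi$ for $\mathcal Y^w$ is
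\begin{equation}\label{eq:obj}
E(\pi)+S(\chi)+\frac\tau m\sum_{i,j}w_{ij}\big(1+O(1/m)\big)\Big(c_0-\int k\,d\chi^{ij}\Big),
\end{equation}
where $\chi^{ij}$ is the average of $\chi_y\otimes\chi_{y'}$ over the joined pairs in $V_i\times V_j$. By biregularity, the marginals of $\chi^{ij}$ are $\rho_i$ and $\rho_j$. So (\ref{eq:dom}) also holds with $\chi^{ij}$ in place of $\rho_i\otimes\rho_j$.

We next compare these two measures. For a single residue, the adjacency matrix $G$ on $\mathbb F_Q^2$ is symmetric with row sums $Q$. It satisfies $G^2=QI+J-J'$, where $J$ is the all-ones matrix and $J'\succeq0$ indicates equality of first coordinates. Hence $G$ has norm at most $\sqrt Q$ on vectors of mean zero. Let $B_1,B_2\subseteq X$ be Borel sets. Apply this bound to the functions $\chi_y(B_1)$ and $\chi_{y'}(B_2)$, averaged over points with the same label, and then average over the residues. We obtain
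\begin{equation}\label{eq:mixing}
\big|\chi^{ij}(B_1\times B_2)-\rho_i(B_1)\rho_j(B_2)\big|\le Q^{-1/2}.
\end{equation}

Given $\eta>0$, partition a large ball $B'$ about $x_0$ into finitely many small Borel sets. This gives a finite linear combination $k'$ of indicators of rectangles such that $|k-k'|(x,x')\le e(x)+e(x')$, where $e:=\eta+\Lambda\mathbf 1_{X\setminus B'}$ and $\int e\,d\mu\le2\eta$. Applying (\ref{eq:mixing}) to $k'$ and (\ref{eq:dom}) to $k-k'$ yields
$$\Big|\frac1m\sum_{i,j}w_{ij}\int k\,d\chi^{ij}-F_w(\rho)\Big|\le\frac{8\eta}\alpha+O_\eta(Q^{-1/2}).$$
Since $\eta$ is arbitrary, the left-hand side is $o(1)$. Moreover, $F_w(\rho)$ is bounded and $1/N=o(\tau)$. So (\ref{eq:obj}) equals
\begin{equation}\label{eq:expansion}
E(\pi)+\tau\big(c_0-F_w(\rho)\big)+o(\tau).
\end{equation}
Minimizing over $\chi$ gives $GW_p^p(\mathcal X,\mathcal Y^w)=\Psi_w(\tau)+\tau c_0+o(\tau)$, while $GW_p^p(\mathcal X,\mathcal Y^\circ)=E^*+o(\tau)$. This proves (\ref{eq:goal}). Finally $N^{-c}\le m^{-2}=o(\tau)$, and part (i) follows.

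\medskip
\textit{Part (ii).} Here we perturb a regular simplex so slightly that it stays Euclidean, as is also done in \cite{Soh}. Put $\lambda:=1/(6Q^2)$ and $\tau:=\lambda\alpha^2/m=\alpha/(6N)$. In $\mathcal Y^w$, give every pair in $V_i\times V_j$, $i\ne j$, the distance $L(1+\lambda t_{ij})$.

Let $G$ now be the matrix on $Y_o$ with entries $(1+\lambda t_{ij})^2-1\le3\lambda t_{ij}$ on $V_i\times V_j$, and zero elsewhere. Its row sums are at most $3\lambda Q^2=\frac12$, so $I-G\succeq\frac12I$. Choose vectors $v_y$, orthogonal to all the $\xi_a$ of Lemma \ref{lem:base}(b), with a block diagonal Gram matrix: the block is $\frac12L^2(I-G)$ on $Y_o$ and $\frac12h(a,a)^2I$ on any other $Y_a$. The points $\xi_a+v_y$, $y\in Y_a$, realize $\mathcal Y^w$. Taking $G=0$ realizes $\mathcal Y^\circ$. So both spaces are Euclidean.

Let $c_0:=pqL^{pq}$ and
$$f(r):=c_0+pqL^q\sgn(r-L)\,|r^q-L^q|^{p-1}.$$
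Since $p>1$, this function is continuous and strictly increasing with $f(0)=0$, and so it is admissible. We have $c_0-f(r)=L\,\partial_b\ell(r,L)$. The function $\partial_b\ell(r,b)/(1+r^{pq})$ is uniformly continuous on $[0,\infty)\times[L,2L]$. Therefore, as $t\to0^+$ and uniformly in $r$,
$$\ell(r,L(1+t))-\ell(r,L)=t\big(c_0-f(r)\big)+o(t)\,(1+r^{pq}).$$
By (\ref{eq:density}) and (\ref{eq:dom}), the objective of $\chi$ for $\mathcal Y^w$ is
$$E(\pi)+S(\chi)+\tau\big(c_0-F_w(\rho)\big)+o(\tau).$$

This time $S(\chi)$ has the same order as $\tau$, so we have to evaluate it. Its integrand is non-decreasing in $d$ by Remark \ref{rem:basic}. Hence $NS(\chi)+c_1\ge0$, where $c_1:=\sum_a\nu_ah(a,a)^{pq}$. We claim that every arrangement is induced by some $\chi$ with $NS(\chi)+c_1=o(1)$.

Given $\eta>0$, partition $X$ into $K$ Borel sets of diameter at most $\eta$ and a remainder of measure at most $\eta$. In each group, hand out the prescribed measure to the points in portions of mass $1/N$, using up the parts of the partition one after another. At most $K$ points of a group receive mass from more than one part, and every group has at least $Q^2$ points. So $\chi_y$ is concentrated on a set of diameter at most $\eta$ for all but a fraction $\eta+K/Q^2$ of the points $y$. The contribution of the concentrated $\chi_y$ to $NS(\chi)+c_1$ tends to zero with $\eta$. The others contribute $O(\int\Lambda\,d\mu')$ for a measure $\mu'\le\mu$ of mass at most $\eta+K/Q^2$. Since $\Lambda$ is $\mu$-integrable, letting first $m\to\infty$ and then $\eta\to0$ proves the claim.

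It follows that
\begin{align*}
GW_p^p(\mathcal X,\mathcal Y^w)&=\Psi_w(\tau)+\tau c_0-c_1/N+o(\tau),\\
GW_p^p(\mathcal X,\mathcal Y^\circ)&=E^*-c_1/N+o(\tau),
\end{align*}
which gives (\ref{eq:goal}). This proves hardness for an error $O(N^{-2})$.

To reach the error in the statement, replace each point of either space by $N^{\lceil2/c\rceil}$ copies at mutual distance $N^{-2}$, and keep all other distances. The spaces stay Euclidean. Indeed, the Gram matrix of the $v_y$ is at least $\frac14L^2I$, so we can subtract $\frac12N^{-4}I$ from it and add to each copy its own orthogonal vector of squared length $\frac12N^{-4}$. Each space moves by at most $N^{-2}$ in $GW_p$, so the two values change by $O(N^{-2})$. The new number of points $N'$ is polynomial in $N$ and satisfies $(N')^{-c}\le N^{-2}$.
\end{proof}

In practice a continuous reference space is replaced by a sample of the same size as the input, and couplings are often restricted to permutations. The problem is then a Quadratic Assignment Problem (QAP), a connection discussed in \cite{Memoli, Kravtsova}. Our reduction applies to every way of choosing the samples, and it does not need to see them.

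\begin{coro}[\textbf{Samples and the Quadratic Assignment Problem}]\label{cor:QAP}
Let $\mathcal X$ be compact with at least two points, and let $c>0$. For each $N$, let $\mathcal X_N$ consist of $N$ points of $X$, repetitions allowed, with the uniform measure $\mu_N$. Assume that $\mu_N\to\mu$ weakly. Then it is NP-hard to compute $GW_p^p(\mathcal X_N,\mathcal Y)$ up to an error $N^{-c}$ for uniform $N$-point spaces $\mathcal Y$. The same holds if couplings are restricted to permutations.
\end{coro}

\begin{proof}
Use the construction of part (i) with a single cluster $Z=\{o\}$, a rational $L\in(0,\diam X)$, and $\Omega=\{X\}$. Since $X$ is compact, we may take $B'=X$, and the expansion (\ref{eq:expansion}) holds uniformly over all probability measures on $X$ in place of $\mu$. For $\mu_N$, the term $E(\pi)$ does not depend on the coupling, and the first query returns it up to $o(\tau)$.

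In the \textsc{No} case, $F_w(\rho)\le\theta-3\sigma$ for every $\rho$. In the \textsc{Yes} case, recall that $\alpha<\mu(B(x,\delta))$ for all $x\in A_0$. For large $N$, each of these open balls therefore contains at least $\alpha N=\sum_i|V_i|$ sample points. So we can match the points of the sets $V_i$ to distinct sample points in the balls $B(x_i,\delta)$, and extend this matching to a permutation. It has $F_w(\rho)\ge\theta+2\sigma$.
\end{proof}

For $p=2$ and $q=1$, expanding the square turns the permutation problem into the QAP of Koopmans and Beckmann \cite{Koopmans}, with a unit flow between the pairs at distance $L$. So the QAP with $0/1$ flows is NP-hard for \textit{every} prescribed sequence of locations as above. Equally spaced locations on a segment recover the hardness of \textit{minimum linear arrangement} \cite{GJS}.

\begin{rema}[\textbf{Scope of Theorem \ref{thm:main}}]\label{rem:limits}
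\text{ }
\begin{enumerate}
\item Let $\mathcal X$ be finite with rational data, and let $p,q$ be integers. Then $E^*$ is a fixed rational number and the threshold problem lies in NP \cite{VavasisNP}. In part (i), the first query can be replaced by $E^*$. So for every such $\mathcal X$ with at least two points, deciding whether $GW_p^p(\mathcal X,\mathcal Y)\le t$ is strongly NP-complete.
\item The error $N^{-c}$ cannot in general be replaced by a constant. For compact $\mathcal X$ and inputs of bounded diameter, replace $\mathcal X$ by a finite net and apply the weak regularity lemma \cite{FK} to the finitely many matrices $\ell(d(x,x'),d_Y)$. Up to any fixed error, this reduces the problem to one of bounded size.
\item The dimension of the point clouds in part (ii) grows with $N$, and in general it must. For $p=q=2$ and two finite clouds of fixed dimension, the objective has bounded rank, and an inverse polynomial error can be reached in polynomial time \cite{VavasisApprox}; see also \cite{Ryner, Soubrier}. Part (ii) shows that it is not enough for one of the two clouds to have low dimension.
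\item We make no claim about Euclidean inputs for $p=1$, or about reference spaces that are not proper.
\end{enumerate}
\end{rema}

We close with the reference spaces that appear in \cite{Kravtsova}.

\begin{exam}[\textbf{Simplices, curves, spheres and Gaussians}]\label{ex:more}
\text{ }
\begin{itemize}
\item[\textbf{(a)}] \textbf{A fixed simplex or trajectory.} The experiments of \cite{Kravtsova} fix the first space, either $\Delta_2$ or $50$ points of a curve with the arc length distance, and count negative eigenvalues as the second space grows. For each of these first spaces, Theorem \ref{thm:main}(i) shows that the problem with a general second space is NP-hard. Taking $\mathcal Y_0=\mathcal X$ shows that it remains so when the second space is promised to be arbitrarily close to the first.
\item[\textbf{(b)}] \textbf{Spheres and Gaussians.} Let $p=q=2$. By Theorem \ref{thm:main}(ii), the distance from a fixed sphere or non-degenerate Gaussian, even the standard Gaussian on $\mathbb R$, is NP-hard to compute on point clouds arbitrarily close to any given sphere or Gaussian.

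The sphere also makes Lemma \ref{lem:nae} concrete. For $\Omega=\{S^n\}$, $n\ge1$, and $k(x,x')=|x-x'|^2$, the states of $R_0$ are antipodal pairs, which we identify with unit vectors. Then $D(r,s)=(1-r\cdot s)/2$, so (\ref{eq:B1}) holds with equality. The maximum of $F_2$ is $2+\sqrt2$, and it is attainable exactly when $r\perp s$. Each refinement thus passes to an equator, and after $n$ refinements only a state and its reversal remain.
\end{itemize}
\end{exam}

\begin{thebibliography}{99}

\bibitem{Arya} S. Arya, A. Auddy, R. Edmonds, S. Lim, F. M\'emoli, and D. Packer. The Gromov-Wasserstein distance between spheres. \textit{Foundations of Computational Mathematics}, 2026.

\bibitem{BGP} J. Breitung, T. Gervens, and J. P\"orzgen. Graph distortion distances, Gromov-Hausdorff and the hardness of Gromov-Wasserstein. arXiv:2610.16926, 2026.

\bibitem{Chowdhury} S. Chowdhury and F. M\'emoli. The Gromov-Wasserstein distance between networks and stable network invariants. \textit{Information and Inference}, 8(4):757--787, 2019.

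\bibitem{CHSH} J. F. Clauser, M. A. Horne, A. Shimony, and R. A. Holt. Proposed experiment to test local hidden-variable theories. \textit{Physical Review Letters}, 23:880--884, 1969.

\bibitem{Delon} J. Delon, A. Desolneux, and A. Salmona. Gromov-Wasserstein distances between Gaussian distributions. \textit{Journal of Applied Probability}, 59(4), 2022.

\bibitem{Demetci} P. Demetci, R. Santorella, B. Sandstede, W. S. Noble, and R. Singh. SCOT: single-cell multi-omics alignment with optimal transport. \textit{Journal of Computational Biology}, 29(1):3--18, 2022.

\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \textit{Combinatorica}, 19:175--220, 1999.

\bibitem{GJS} M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. \textit{Theoretical Computer Science}, 1:237--267, 1976.

\bibitem{GHS} V. Guruswami, J. H{\aa}stad, and M. Sudan. Hardness of approximate hypergraph coloring. \textit{SIAM Journal on Computing}, 31(6):1663--1686, 2002.

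\bibitem{GL} V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. \textit{Combinatorica}, 38:547--599, 2018. Also ECCC TR14-043.

\bibitem{HN} P. Hell and J. Ne\v{s}et\v{r}il. On the complexity of $H$-coloring. \textit{Journal of Combinatorial Theory, Series B}, 48:92--110, 1990.

\bibitem{KPTWY} J. Kallaugher, O. Parekh, K. Thompson, Y. Wang, and J. Yirka. Complexity classification of product state problems for local Hamiltonians. In \textit{Innovations in Theoretical Computer Science}, 2025.

\bibitem{Koopmans} T. C. Koopmans and M. Beckmann. Assignment problems and the location of economic activities. \textit{Econometrica}, 25:53--76, 1957.

\bibitem{Kravtsova} N. Kravtsova. Note on computational complexity of the Gromov-Wasserstein distance. arXiv:2408.06525, 2024.

\bibitem{KMD} N. Kravtsova, R. L. McGee II, and A. T. Dawes. Scalable Gromov-Wasserstein based comparison of biological time series. \textit{Bulletin of Mathematical Biology}, 85(8):77, 2023.

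\bibitem{Memoli} F. M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \textit{Foundations of Computational Mathematics}, 11:417--487, 2011.

\bibitem{Peyre} G. Peyr\'e, M. Cuturi, and J. Solomon. Gromov-Wasserstein averaging of kernel and distance matrices. In \textit{International Conference on Machine Learning}, pages 2664--2672, 2016.

\bibitem{Piddock} S. Piddock. Quantum Max-Cut is NP-hard to approximate. arXiv:2510.07995, 2025.

\bibitem{Ryner} M. Ryner, J. Kronqvist, and J. Karlsson. Globally solving the Gromov-Wasserstein problem for point clouds in low dimensional Euclidean spaces. In \textit{Advances in Neural Information Processing Systems}, volume 36, 2023.

\bibitem{Soh} Y. S. Soh. A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov-Wasserstein problem. arXiv:2611.00479, 2026.

\bibitem{Soubrier} C. Soubrier, G. Woollard, A. Warren, and K. Dao Duc. Beyond Procrustes distances: a multilinear Gromov-Wasserstein distance capturing chirality. arXiv:2608.27774, 2026.

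\bibitem{TZ} J. Thapper and S. \v{Z}ivn\'y. The complexity of finite-valued CSPs. \textit{Journal of the ACM}, 63(4), 2016.

\bibitem{VavasisNP} S. A. Vavasis. Quadratic programming is in NP. \textit{Information Processing Letters}, 36:73--77, 1990.

\bibitem{VavasisApprox} S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. \textit{Mathematical Programming}, 57:279--311, 1992.

\end{thebibliography}

\end{document}
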